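# Neyman–Pearson Linear Classification at High Confidence: Tighten the Threshold, Not the Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman–Pearson classifier is controlled in probability if its accuracy in the prioritized class falls below a target only with a small nominal probability. For the empirical utility maximization (EUM) classifier, this is arranged by raising the empirical control level by a margin $\epsilon$. The feature combination may be kept or refitted at the raised level, and the threshold may be corrected by cross-audit projection. At a fixed confidence level, all four resulting procedures are asymptotically valid. We study the ratio of their actual to their nominal violation probability as the confidence increases, and find that they separate when $\epsilon$ reaches the order $n^{-1/3}$. With $k$ features, refitting makes the ratio of exact order $(1+n\epsilon^3)^{k-1}$. Keeping the combination makes it bounded by an explicit determinant, and it returns to one for larger vanishing margins. At the critical scale, the ratio converges to an expected number of peaks of the cube-root limit process. A log-concavity property of this limit shows that correcting the threshold by its true bias is asymptotically safe, uniformly in the confidence level. The cross-audit estimate of that bias is not safe: with it, the ratio is unbounded whether the combination is kept or refitted.

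KEY WORDS: Control-in-probability; Cross-audit projection; Cube root asymptotics; Log-concavity; Moderate deviations; Over-optimism.

## 1. Introduction

A diagnostic rule is often required to attain a given sensitivity, and is then judged by its specificity. When the rule is learned from data, the requirement can be promised only with some confidence $\delta$. The value of the promise depends on how the actual probability of a violation compares with $1-\delta$. For $\delta$ near one, the comparison must be made as a ratio, since a small absolute error is compatible with violations many times more frequent than stated.

For a fixed feature combination, the violation probability of an order-statistic threshold is a binomial tail. Tong, Feng and Li (2018) exploit this by splitting the sample, and Wang et al. (2024) avoid splitting under a discriminant analysis model. For optimization under an empirical constraint, upper bounds are available from learning theory (Cannon et al., 2002; Scott and Nowak, 2005) and from chance-constrained programming (Luedtke and Ahmed, 2008; Campi and Garatti, 2011). These bounds carry a worst-case complexity factor, and do not say how much of it is incurred at a given distribution. Calafiore (2026) obtains exact violation laws for scenario rules with a projective boundary structure.

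Huang (2026a) studies the EUM classifier of Huang and Sanda (2022) by cube-root asymptotics (Kim and Pollard, 1990). He shows that its accuracy in the prioritized class has a negative bias of order $n^{-2/3}$, and removes the bias by cross-audit projection (CAP; Huang, 2026b). For control in probability, he raises the empirical level of the threshold from $\rho$ to $\rho+\epsilon$ and keeps the combination learned at level $\rho$. His Remark 1 notes that refitting the combination at the raised level is asymptotically equivalent. Both the uncorrected and the corrected classifiers attain any fixed $\delta$ in the limit, and the corrected one does better in simulations at $\delta=0.9$.

We ask whether these procedures remain interchangeable as $\delta\to1$, and whether the correction works on the rare samples where control is lost. Weak limits and absolute error bounds do not answer this. Let $n$ be the size of the prioritized sample, $k$ the number of features, and $A=n\epsilon^3$. Table 1 summarizes our answer.

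*Table 1. Ratio of actual to nominal violation probability. The ranges of $\epsilon$ are given in the theorems.*

| Combination | Empirical threshold | CAP-corrected threshold |
|---|---|---|
| Kept | Bounded, and tends to 1 if $A\to0$ or $A\to\infty$ | Asymptotically at least $c\exp(cA^{1/3})$ for large fixed $A$ |
| Refitted | Of exact order $(1+A)^{k-1}$ | At least $cA^{k-1}$ for large $A$ |

Thus only the simplest of the four procedures has a bounded ratio.

Several ideas in the proofs are borrowed. Dividing a rare event among small cells comes from Gaussian extreme value theory (Pickands, 1969; Piterbarg, 1996). Our change of measure on a lattice is modeled on Dieker and Yakir (2014). The decoupling in the proof of Theorem 4 is in the spirit of Tukey's (1947) statistically equivalent blocks. Log-concavity in cube-root problems was studied by Balabdaoui and Wellner (2014) for Chernoff's density, whereas here it concerns dependence on the margin.

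Section 2 treats the uncorrected classifiers and Section 3 the threshold corrections. Section 4 works out a binormal example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Violation probability of the EUM classifier: an asymptotic analysis

Let $M_d\in\mathbb R^k$, $k\ge2$, be the feature vector of class $d=0,1$, with law $P_d$. Class 0 is prioritized, with control level $\rho\in(0,1)$. A combination $b$ and a threshold $t$ have accuracies
$$\psi_0(t,b)=\Pr(b^\top M_0\le t),\qquad \psi_1(t,b)=\Pr(b^\top M_1>t).$$
Define
$$\tau(b,p)=\inf\{t:\psi_0(t,b)\ge p\},\qquad \phi(b,p)=\psi_1\{\tau(b,p),b\}.$$
The data are independent samples of sizes $n$ and $n_1$ from $P_0$ and $P_1$, and hats denote empirical versions. Let $\hat\beta(p)$ maximize $\hat\phi(b,p)$ over $\|b\|_1=1$. Ties are broken by a fixed measurable rule applied to the set of maximizers. We require exact maximization because a tolerance of the form $o_p(n^{-2/3})$ places no restriction on rare samples.

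For an integer $m$, put
$$\epsilon=m/n-\rho,\qquad A=n\epsilon^3,\qquad v=\rho(1-\rho),\qquad \pi_m=\Pr\{\mathrm{Bin}(n,\rho)\ge m\}.$$
We assume $\epsilon\ge n^{-1/2}$ throughout. For nonrandom $b$, the threshold $\hat\tau(b,\rho+\epsilon)$ violates the constraint with probability exactly $\pi_m$. We therefore take $\pi_m$ as the nominal probability. If $m$ is the binomial $\delta$-quantile, as in Huang (2026a), then $\pi_m/(1-\delta)\to1$ whenever $\epsilon\to0$. Also, $\log(1/\pi_m)$ is of order $n\epsilon^2$.

Our object is the inflation factor
$$R=\pi_m^{-1}\Pr\big[\psi_0\{\hat\tau(\hat b,\rho+\epsilon),\hat b\}<\rho\big].$$
It is written $R_{\rm kept}$ when $\hat b=\hat\beta(\rho)$, and $R_{\rm refit}$ when $\hat b=\hat\beta(\rho+\epsilon)$.

**Condition 1** (Sample sizes). $n/n_1\to\gamma\in(0,\infty)$.

**Condition 2** (Identifiability). The function $\phi(b,p)$ is continuous for $\|b\|_1=1$ and $p$ near $\rho$, and $\phi(\cdot,\rho)$ has a unique maximizer $\beta$.

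Choose affine coordinates $(s,z)\in\mathbb R\times\mathbb R^{k-1}$ in which the oracle classifier assigns $\{s\le0\}$ to class 0. Up to scale, combinations near $\beta$ have the form $s+g^\top z$, and we write $g$ in place of $b$ for them.

**Condition 3** (Smoothness). Each $P_d$ has a density $f_d(s,z)$ that is continuously differentiable in $s$, with $\int f_d(0,z)\,dz>0$. Moreover, $f_d+|\partial_sf_d|\le F(z)$ for a function $F$ with $\int(1+\|z\|)^4F(z)\,dz<\infty$.

By dominated convergence and the implicit function theorem, $\tau(g,p)$ and $\phi(g,p)$ are then twice continuously differentiable near $(0,\rho)$.

**Condition 4** (Curvature). The matrix $V=-\nabla_g^2\phi(0,\rho)$ is positive definite.

These conditions are somewhat stronger than those of Huang (2026a). They do not require the linear rule to be correctly specified. After rescaling $s$ and translating $z$, we may assume that $f_0(0,\cdot)$ is a probability density with mean zero. Denote its covariance matrix by $\Sigma$, and put
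$$\lambda=\int f_1(0,z)\,dz=-\partial_p\phi(0,\rho),\qquad \mu=\partial_p\nabla_g\phi(0,\rho).$$

### 2.1 Margins up to the cube-root scale

Let $X_0$ and $X_1$ be independent, continuous, centered Gaussian processes on $\mathbb R^{k-1}\times\mathbb R$ that vanish at the origin and satisfy
$$E\{X_d(h,u)-X_d(h',u')\}^2=\gamma^d\int|u-u'+(h-h')^\top z|\,f_d(0,z)\,dz .$$
They describe the empirical processes at combination $n^{-1/3}h$ and true level $\rho-n^{-1/3}u$. For $a,u\ge0$, define
$$\kappa_u(h)=\int(-h^\top z-u)_+f_0(0,z)\,dz,$$
$$W_u(h)=\lambda\{X_0(h,u)-X_0(0,u)\}-\{X_1(h,u)-X_1(0,u)\},$$
$$Z_u(h)=W_u(h)-h^\top Vh/2-u\mu^\top h,$$
and
$$U=\arg\max_h\{Z_u(h)-\lambda a\kappa_u(h)\},\qquad D=X_0(U,0)-a\kappa_0(U),\qquad I(a,u)=Ee^{aD}.\tag{1}$$
Let $\omega$ be the value of $ED$ at $a=u=0$. Then $-\omega n^{-2/3}$ is the second-order bias in class 0 accuracy found by Huang (2026a), expressed in terms of the class 0 sample size.

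**Theorem 1.** *Suppose that Conditions 1–4 hold and $n^{1/3}\epsilon/v\to a\in[0,\infty)$. Then*
$$R_{\rm refit}\to I(a,0),\qquad R_{\rm kept}\to I(a,va).$$

The limit has a geometric meaning. Let $\mathcal L_\eta$ be the lattice $\eta\mathbb Z^{k-1}$ with an independent uniform shift. Call $g\in\mathcal L_\eta$ a *peak* if
$$Z_u(h)\le Z_u(g)+\lambda a\kappa_u(h-g)\quad\text{for all }h\in\mathcal L_\eta .$$
When $a=0$, the only peak is the maximizer. As $a$ grows, lower local maxima qualify as well.

**Proposition 2.** *Suppose that Conditions 1–4 hold.*

*(i) As $\eta\to0$, the expected number of peaks tends to $I(a,u)$.*

*(ii) For each $u\ge0$, $\log I(a,u)$ is nondecreasing and concave in $a$.*

*(iii) For $a>0$ and $u\ge0$, $\ 1<I(a,u)\le I(a,0)\le e^{a\omega}$.*

*(iv) For all $a\ge0$, $\ I(a,va)\le\det\{V+\lambda\Sigma/(2v)\}/\det V$.*

Hence both classifiers are calibrated in relative terms when $\log(1/\pi_m)=o(n^{1/3})$, and neither is when $\log(1/\pi_m)$ is of order $n^{1/3}$.

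### 2.2 Larger margins

Beyond the critical scale the two classifiers move in opposite directions.

**Theorem 3.** *Under Conditions 1–4, there are positive constants $c$, $C$ and $\epsilon_0$ such that, for all large $n$ and all $n^{-1/2}\le\epsilon\le\epsilon_0$,*
$$c(1+n\epsilon^3)^{k-1}\le R_{\rm refit}\le C(1+n\epsilon^3)^{k-1}.$$

At a small fixed margin the inflation is therefore of order $n^{k-1}$. A polynomial factor of the kind found in worst-case bounds is incurred at every pair of distributions satisfying the conditions.

**Theorem 4.** *Suppose that Conditions 1–4 hold. If $n\epsilon^3\to\infty$ and $\epsilon\log n\to0$, then $R_{\rm kept}\to1$. Consequently,*
$$1<\lim_{n\to\infty}\ \max_{n^{-1/2}\le\epsilon\le(\log n)^{-2}}R_{\rm kept}=\sup_{a\ge0}I(a,va)\le\frac{\det\{V+\lambda\Sigma/(2v)\}}{\det V}.\tag{2}$$

The following picture guides the proofs. A violation requires a half-space of true mass $\rho$ that holds a fraction $\rho+\epsilon$ of the class 0 sample. At the raised level, such a half-space creates a conical spike in the empirical utility, with slope of order $\epsilon$. The spike captures the refitted optimizer whenever its direction is within a distance of order $\epsilon$ from $\beta$. Spikes are resolved at distance $1/(n\epsilon^2)$, so there are about $(n\epsilon^3)^{k-1}$ distinct ways to fail. The kept combination is optimized at a different level, where the spike is flattened, and it does not seek out the misleading half-space.

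## 3. Threshold correction at high confidence

### 3.1 Correction by the true bias

A correction designed for the mean need not protect the tails. Here it does, because of the bound $I(a,u)\le e^{a\omega}$.

**Corollary 5.** *Suppose that Conditions 1–4 hold, and fix $x\ge\omega$. Run either procedure with $m$ replaced by $m+\lceil xn^{1/3}\rceil$. Then*
$$\limsup_{n\to\infty}\ \max_{n^{-1/2}\le\epsilon\le(\log n)^{-2}}\ \frac{\Pr(\text{class 0 accuracy}<\rho)}{\pi_m}\le1 .$$

### 3.2 Correction by cross-audit projection

CAP estimates the bias from $r$ independent random splits of the data into halves, stratified by class. On each of the $2r$ halves, a combination $b$ is learned at the same level as in the full sample. Its threshold $\hat\tau(b,\rho+\epsilon)$ on that half is then subtracted from its threshold on the complementary half. The average of these differences, multiplied by $2^{-2/3}$, is added to the full-sample threshold. Let $R^{\rm c}_{\rm kept}$ and $R^{\rm c}_{\rm refit}$ be the resulting inflation factors.

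**Theorem 6.** *Suppose that Conditions 1–4 hold and $r$ is fixed. There are positive constants $c$, $A_0$ and $a_0$ with the following properties.*

*(i) For all large $n$, if $n\epsilon^3\ge A_0$ and $\epsilon\le n^{-1/4}$, then $R^{\rm c}_{\rm refit}\ge c(n\epsilon^3)^{k-1}$.*

*(ii) If $n^{1/3}\epsilon/v\to a\in[a_0,\infty)$, then $\liminf R^{\rm c}_{\rm kept}\ge ce^{ca}$.*

*In particular, the maximum in (2) tends to infinity for both corrected classifiers.*

The two failures have different causes. With refitting, both halves inherit the spike and select almost the same combination. The audit then reports almost no over-optimism, and in the range of part (i) it gains at most a constant factor over the uncorrected classifier. With the combination kept, little bias remains to be corrected, but the audit still adds noise of order $n^{-2/3}$ to the threshold. The binomial tail amplifies that noise exponentially.

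## 4. A binormal illustration

Let the two classes be normal with a common covariance matrix and Mahalanobis distance $\Delta>0$. Write $\Phi$, $\varphi$ and $z_\rho$ for the standard normal distribution function, density and $\rho$-quantile. In standardized coordinates,
$$\phi(g,\rho)=\Phi\{\Delta(1+\|g\|^2)^{-1/2}-z_\rho\},$$
and Conditions 2–4 hold. After $s$ is rescaled, $\Sigma$ is the identity and $V=\lambda\Delta\Sigma/\varphi(z_\rho)$. The bound in (2) becomes
$$\left\{1+\frac{\varphi(z_\rho)}{2\rho(1-\rho)\Delta}\right\}^{k-1},$$
whatever the ratio of the sample sizes.

Scenario A of Huang (2026a) has $\Delta=0.9\sqrt3$. With three biomarkers and $\rho=0.9$, the bound is below 2.65. In the same model, at margin $\epsilon=n^{-1/4}$, the factor $R_{\rm kept}$ tends to one, $R_{\rm refit}$ is of order $n^{1/2}$, and $R^{\rm c}_{\rm refit}$ is at least of that order.

## 5. Discussion

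Raising the threshold and raising the training constraint are equivalent at a fixed confidence level, but only the former remains reliable at high confidence. Likewise, a second-order unbiased estimate of the over-optimism cannot replace its true value in the tails.

These findings do not conflict with the results of Huang (2026a) at $\delta=0.9$. They concern nominal probabilities of order $\exp(-cn^{1/3})$ and smaller, and we have not examined numerically where the separation becomes visible. They also assume a fixed dimension, a fixed number of CAP repetitions and exact maximization. Theorem 6 gives lower bounds only. Finally, Corollary 5 needs an upper bound on $\omega$. Estimating such a bound from the training data, in a way that remains valid on violating samples, is left open.

## Appendix: Technical details

Positive constants $c$ and $C$ may change from line to line, and $n$ is large. We take $\epsilon\le\epsilon_0$, and decrease $\epsilon_0$ finitely many times. We work in a neighborhood of $(0,\rho)$ on which $\partial_p\tau$ and $-\partial_p\phi$ lie in $[c,C]$ and $\phi(\cdot,p)$ is uniformly strongly concave. The constant $t_1>0$ is small relative to this neighborhood. We set $\|g\|=\infty$ for a combination not of the form $s+g^\top z$.

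Let
$$H(g,p)=\{s+g^\top z<\tau(g,p)\},\qquad N(g)=n\hat P_0\{H(g,\rho)\},$$
with the same definitions for general $b$. An uncorrected classifier with combination $\hat g$ violates the constraint exactly when $N(\hat g)\ge m$. For an empirical level $\rho'\in\{\rho,\rho+\epsilon\}$, write
$$\hat\phi(g)=\hat\phi(g,\rho'),\qquad \hat p(g)=\psi_0\{\hat\tau(g,\rho'),g\}.$$
Then $\hat p(g)<p$ if and only if $\hat P_0\{H(g,p)\}\ge\rho'$. Almost surely, no hyperplane contains more than $k$ observations.

Fix $g_0$ and put $H_0=H(g_0,\rho)$. Let $\Pr_{g_0,j}$ denote probability conditional on $N(g_0)=j$, and let $e=j/n-\rho$. Under this law, class 0 consists of independent samples of sizes $j$ and $n-j$ from $P_0$ conditioned on $H_0$ and on its complement. The mean of $\hat P_0$ is
$$P^*(S)=P_0(S)+(e/v)\{P_0(S\cap H_0)-\rho P_0(S)\}.\tag{3}$$
In particular,
$$P^*\{H(g_0,p)\}-P^*\{H(g,p)\}=e\chi(g,p)/v,\tag{4}$$
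where $\chi(g,p)=\min(p,\rho)-P_0\{H(g,p)\cap H_0\}\ge0$. Put $\mathbb G_0=\hat P_0-P^*$ and $\mathbb G_1=\hat P_1-P_1$.

### Preliminary lemmas

**Lemma 1.** *The following hold near $(0,\rho)$. The sets $H(g,p)$ with $(g,p)$ in a ball of radius $t$ agree outside a set of $(P_0+P_1)$-measure at most $Ct$. Moreover,*
$$c\|g-g_0\|-|p-\rho|\le\chi(g,p)\le C\|g-g_0\|,\tag{5}$$
*and, for $p<\rho$,*
$$P_0\Big\{\bigcup_{\|g-g_0\|\le t}H(g,p)\setminus H_0\Big\}\le Ct^4/(\rho-p)^3.\tag{6}$$

*Proof.* For given $z$, the boundary $s=\tau(g,p)-g^\top z$ moves by at most $Ct(1+\|z\|)$ over the ball. Integration against $F$ gives the first claim and the upper bound in (5).

The section of the set in (6) has length at most $\{Ct(1+\|z\|)-c(\rho-p)\}_+$. Now use $(x-y)_+\le x^4/y^3$.

If $g,g_0\to0$ and $(g-g_0)/\|g-g_0\|\to h$, dominated convergence gives
$$P_0\{H(g,\rho)\triangle H_0\}/\|g-g_0\|\to\int|h^\top z|f_0(0,z)\,dz>0 .$$
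By compactness, the ratio is bounded below near the origin. The lower bound in (5) follows because $2\chi(g,p)=P_0\{H(g,p)\triangle H_0\}-|p-\rho|$. ∎

Consider families of sets whose members are half-spaces, or unions of a half-space with one fixed Borel set. Such a family has *width $t$ around $S_0$* under $P_d$ if all members agree with $S_0$ outside a set of $P_d$-measure at most $t$.

**Lemma 2.** *For such a family, any $j$, and $t\ge1/n$,*
$$\Pr\nolimits_{g_0,j}\Big\{\sup_S|\mathbb G_d(S)-\mathbb G_d(S_0)|\ge x\Big\}\le C\exp\{-cn\min(x^2/t,\,x)\}.\tag{7}$$
*Further, there is $t_2>0$ such that*
$$\sup_{\|g\|>t_1/4}\hat\phi(g)<\inf_{\|g\|\le t_2}\hat\phi(g)\tag{8}$$
*with probability at least $1-Ce^{-cn}$, both unconditionally and under $\Pr_{g_0,j}$ with $|e|\le t_2$.*

*Proof.* Treat each of the three independent samples separately. The functions $1_S-1_{S_0}$ form a VC class of bounded index, with an envelope of second moment at most $Ct$. By van der Vaart and Wellner (1996, Theorem 2.14.1), the supremum $T$ of the absolute centered sums has $ET\le C(nt)^{1/2}\le Cnt$. Talagrand's inequality (Bousquet, 2002) gives
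$$\Pr(T\ge ET+y)\le\exp\{-cy^2/(nt+ET+y)\}.$$
This proves (7), which is trivial for $x\le C(t/n)^{1/2}$.

Take $t=1$ and $S_0=\emptyset$, and use (3). For any $\eta>0$ and sufficiently small $t_2$ and $\epsilon_0$, we have
$$\phi(b,\rho+\eta)-\eta\le\hat\phi(b)\le\phi(b,\rho-\eta)+\eta\quad\text{for all }b$$
except with probability $Ce^{-cn}$. The unconditional version is identical. Condition 2 now gives (8). ∎

Given $g_0$ and a reference level $p_1$, let
$$\Omega(t)=\sum_{d=0}^1\ \sup_{\|g-g_0\|\le t,\ |p-p_1|\le10t}\big|\mathbb G_d\{H(g,p)\}-\mathbb G_d\{H(g_0,p_1)\}\big| .$$
By Lemma 1, $\Omega(t)$ obeys the tail bound (7). Unless stated otherwise, $p_1=\rho$.

**Lemma 3.** *Let $\|g_0\|$, $|p_1-\rho|$, $|e|$ and $t$ be at most $t_1$. Suppose that $|\hat P_0\{H(g_0,p_1)\}-\rho'|\le t$ and $\Omega(t)\le t$. Put $q=\hat p(g_0)$. Then, for $\|g-g_0\|\le t$, we have $|\hat p(g)-p_1|\le10t$ and*
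$$\hat p(g)-q=\{1+O(|e|)\}\{e\chi(g,q)/v-\Delta_0+O(1/n)\},\tag{9}$$
$$\hat\phi(g)-\hat\phi(g_0)=\phi\{g,\hat p(g)\}-\phi(g_0,q)-\Delta_1+O(1/n),\tag{10}$$
*where $\Delta_d=\mathbb G_d[H\{g,\hat p(g)\}]-\mathbb G_d\{H(g_0,q)\}$. Consequently, for some $\tilde\lambda\in[c,C]$,*
$$\hat\phi(g)-\hat\phi(g_0)=\phi(g,q)-\phi(g_0,q)-\tilde\lambda e\chi(g,q)+O\{\Omega(t)+1/n\}.\tag{11}$$

*Proof.* The function $p\mapsto P^*\{H(g,p)\}$ has slopes within $|e|/v\le1/2$ of one. By (5), $|e|\chi/v\le t$ when $t_1$ is small. Thus
$$\hat P_0\{H(g,p_1+10t)\}\ge\rho'+5t-3t>\rho',$$
and similarly $\hat P_0\{H(g,p_1-10t)\}<\rho'$. This locates $\hat p(g)$.

The sets $H\{g,\hat p(g)\}$ and $H(g_0,q)$ both have empirical class 0 mass $\rho'+O(1/n)$. Subtracting and using (4) gives (9). Equation (10) follows from the definition of $\hat\phi$, and (11) from the mean value theorem. ∎

Let $w_j=\Pr\{N(g_0)=j\}/\pi_m$. The quantity
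$$\theta_j=\log(w_j/w_{j+1})=\log\frac{(j+1)(1-\rho)}{(n-j)\rho}$$
increases in $j$, and equals $e/v+O(e^2+1/n)$ for small $e$. Since $1/(n\epsilon)\le\epsilon$, it follows that $w_m$ is of exact order $\epsilon$. For $x\ge0$ and fixed $K$,
$$w_{m+x}\le C\epsilon e^{-c\epsilon x},\qquad w_{m-x}\le C\epsilon e^{C\epsilon x},\qquad w_{m+x}\ge c_K\epsilon\ \text{ if }x\le K/\epsilon.\tag{12}$$
Comparison with the binomial mode also gives $\pi_m\ge c\exp(-Cn\epsilon^2)$. Put
$$\zeta=\max(\epsilon,n^{-1/3}),\qquad \ell=1/(n\zeta^2).$$

**Lemma 4.** *Fix $K\ge1$. Consider a family of sets of $P_0$-mass $\rho$ that has width $K\ell$ around $H_0$ under $P_0$. Let $\mathcal T$ be the event that some member contains at least $m$ class 0 observations. Then*
$$w_j\Pr\nolimits_{g_0,j}(\mathcal T)^{1/2}\le C_K\epsilon e^{-c\epsilon|j-m|}.\tag{13}$$
*Hence, for every event $\mathcal E$ and every $y\ge0$,*
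$$\Pr(\mathcal T\cap\mathcal E)\le C_K\pi_m\Big\{e^{-cy}+\max_{|j-m|\le y/\epsilon}\Pr\nolimits_{g_0,j}(\mathcal E)^{1/2}\Big\}.\tag{14}$$

*Proof.* For $j\ge m$, (13) follows from (12). Let $x=m-j>0$. By (3), the conditional mean count of any member is at most $j$ if $e\ge0$. If $e<0$, it is at most $j+CK\ell n|e|\le j+x/2$, because $n|e|\le x$ and $\ell\to0$. By (7),
$$\Pr\nolimits_{g_0,j}(\mathcal T)\le C\exp\{-c\min(\epsilon^2x^2/K,\,x)\}.$$
With (12), this proves (13) for an $\epsilon_0$ that does not depend on $K$. For (14), condition on $j$, apply the Cauchy–Schwarz inequality, and sum. ∎

**Lemma 5.** *There is $K_0$ such that, for either procedure and $K_0\zeta\le t\le t_1/4$,*
$$\Pr\{N(\hat g)\ge m,\ \|\hat g\|>t\}\le C\pi_m\exp(-cn^{1/3}t).$$

*Proof.* By (8) and the lower bound on $\pi_m$, the event $\|\hat g\|>t_1/4$ has probability at most $C\pi_me^{-cn}$. Cover the remaining region by balls of radius $\ell$ with $\ell$-separated centers in the region. Consider a ball with center $g_0$, and put $t'=\|g_0\|$.

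For small $\eta>0$, take $K_0\ge2/\eta$ and $y=\eta n\epsilon t'/2$. If $|j-m|\le y/\epsilon$, then $|e|$ and $|j/n-\rho'|$ are at most $\eta t'$. Except with conditional probability $C\exp(-c_\eta nt'^3)$, we have $\Omega(t')\le\eta t'^2$. On this event, Lemma 3 with radius $\eta t'$ gives $|q-\rho|\le10\eta t'$. Since $\ell\le\eta t'$, equation (11) with radius $t'$ gives
$$\hat\phi(0)-\hat\phi(g_0)\ge(c-C\eta)t'^2,\qquad \sup_{\|g-g_0\|\le\ell}\hat\phi(g)-\hat\phi(g_0)\le C\eta t'^2 .$$
So the ball contains no maximizer when $\eta$ is small.

By (14), the ball contributes at most $C\pi_m\exp(-cn^{1/3}t')$ to the probability. There are at most $C(t'/\ell)^{k-1}\le C(nt'^3)^{k-1}$ centers of norm at most $t'$. Summing over shells of thickness $n^{-1/3}$ completes the proof. ∎

**Lemma 6.** *There is $c_0>0$ such that, for any $J$ and $\eta>0$, there are $L\ge1$ and $A_0\ge1$ with the following property. Suppose that*
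$$A\ge A_0,\qquad \|g_0\|\le c_0\epsilon,\qquad \epsilon/2\le e\le2\epsilon,\qquad |j/n-\rho'|\le J\ell .$$
*Then, with $\Pr_{g_0,j}$-probability at least $1-\eta$, we have $\|\hat g-g_0\|\le L\ell$, $\ \Omega(L\ell)\le L\epsilon\ell$, and*
$$|\hat p(g)-\rho|\le10L\ell,\qquad|\hat p(g)-\hat p(g_0)|\le CL\epsilon\ell\qquad(\|g-g_0\|\le L\ell).\tag{15}$$

*Proof.* Here $\ell=1/(n\epsilon^2)=\epsilon/A$. Fix a small $\eta_1>0$. By (7), we have $\Omega(t)\le\eta_1\epsilon t$ for all $t=2^iL\ell\le t_1$, $i\ge0$, except with probability $C\sum_i\exp(-c\eta_1^22^iL)$. Choose $L\ge J/\eta_1$ so that this is below $\eta/2$, and take $A_0\ge L/c_0$.

On this event, Lemma 3 and (5) give (15). Lemma 3 with radius $\eta_1L\ell$ also gives $|q-\rho|\le10\eta_1L\ell\le c_0\epsilon$. Let $i\ge1$ and $t/2<\|g-g_0\|\le t$. Then $\chi(g,q)\ge ct$ by (5), and concavity gives
$$\phi(g,q)-\phi(g_0,q)\le\|\nabla_g\phi(g_0,q)\|\,t\le Cc_0\epsilon t .$$
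By (11),
$$\hat\phi(g)-\hat\phi(g_0)\le(Cc_0+C\eta_1+C/L-c)\epsilon t .$$
This is negative for small $c_0$ and $\eta_1$ and large $L$. All remaining combinations are excluded by (8). ∎

### Proof of Theorem 1

Take $g_0=0$, and work under $\Pr_{0,j}$ along any sequence with $\epsilon|j-m|$ bounded. Then $e=\epsilon+O(n^{-1/2})$. By (3) and (7), $q=\rho'-e+O_p(n^{-1/2})$. Thus $n^{1/3}(\rho-q)\to u$ in probability, where $u=0$ for the refitted combination and $u=va$ for the kept one.

The processes
$$(h,u')\mapsto n^{2/3}\big[\mathbb G_d\{H(n^{-1/3}h,\rho-n^{-1/3}u')\}-\mathbb G_d(H_0)\big]\tag{16}$$
converge jointly to $X_d$, uniformly on compact sets. To see this, apply the central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22) to each of the three samples. The classes are VC, and their envelopes are $n^{1/6}$ times indicators of sets of probability $O(n^{-1/3})$. Lemma 1 supplies the required continuity in mean square. The covariances converge by Condition 3, because $\nabla_g\tau(0,\rho)=0$ and $\partial_p\tau(0,\rho)=1$.

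In the same way, $n^{1/3}\chi(n^{-1/3}h,q)\to\kappa_u(h)$. Equations (9), (10) and (4) now give, jointly,
$$n^{2/3}\{\hat\phi(n^{-1/3}h)-\hat\phi(0)\}\rightsquigarrow Z_u(h)-\lambda a\kappa_u(h),$$
$$n^{-1/3}\{N(n^{-1/3}h)-j\}\rightsquigarrow X_0(h,0)-a\kappa_0(h).$$

For tightness, apply (7) at dyadic radii. For small $\eta$ and large $K$, with probability close to one, $\Omega(t)\le\eta t^2$ for all $Kn^{-1/3}\le t\le t_1$. Then (11) gives $\hat\phi(g)<\hat\phi(0)$ for $Kn^{-1/3}\le\|g\|\le t_1$, and (8) excludes the rest. The limit objective tends to $-\infty$ and has nondegenerate increments, so its maximizer is unique (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). The argmax theorem yields
$$\big(n^{1/3}\hat g,\ n^{-1/3}\{N(\hat g)-j\}\big)\rightsquigarrow(U,D).\tag{17}$$

By Lemma 5, $R$ differs by $O(e^{-cK})$ from
$$\sum_jw_j\Pr\nolimits_{0,j}\{N(\hat g)\ge m,\ n^{1/3}\|\hat g\|\le K\},\tag{18}$$
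whose terms are dominated as in (13). Let $K$ be a continuity point of the law of $\|U\|$.

Suppose $a>0$. If $(m-j)/n^{1/3}\to x$, the expansion of $\theta_j$ and (12) give $n^{1/3}w_j\to ae^{ax}$. So (18) tends to
$$\int ae^{ax}\Pr(D\ge x,\ \|U\|\le K)\,dx=E(e^{aD};\ \|U\|\le K).$$

Suppose $a=0$. Then $\epsilon\{N(\hat g)-j\}\to0$ in probability, and the indices with $\epsilon|j-m|\le\eta$ have total weight $O(\eta)$. Since $\sum_{j\ge m}w_j=1$, the sum (18) tends to $\Pr(\|U\|\le K)$.

In both cases, let $K\to\infty$. ∎

### Proof of Proposition 2

Define $U_\eta$ and $D_\eta$ as in (1), with the maximum taken over $\mathcal L_\eta$. By continuity and uniqueness, $D_\eta\to D$ almost surely.

The processes $W_u$ and $X_0(\cdot,0)$ are self-similar with index $1/2$. Gaussian concentration therefore gives
$$\Pr(\|U_\eta\|\ge K)\le Ce^{-cK^3},\qquad E\exp\Big\{\theta\sup_{\|h\|\le K}|X_0(h,0)|\Big\}\le e^{C_\theta K}\qquad(K\ge1).$$
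By the Cauchy–Schwarz inequality, every exponential moment of $|D_\eta|$ and $|D|$ is bounded, uniformly over $\eta\le1$ and bounded $(a,u)$. Hence $Ee^{aD_\eta}\to I(a,u)$.

*Part (i).* Since $\operatorname{var}X_0(h,u)=u+2\kappa_u(h)$, the variable $\exp\{aX_0(g,0)-a^2\kappa_0(g)\}$ is a Cameron–Martin density. Under it, $X_0(h,u)$ acquires the mean
$$a\{\kappa_u(h)-\kappa_u(h-g)+\kappa_0(g)\}.$$
Up to a constant, the objective in (1) becomes $Z_u(h)-\lambda a\kappa_u(h-g)$. Thus, given the lattice,
$$E(e^{aD_\eta};\ U_\eta=g)=\Pr(g\text{ is a peak}).\tag{19}$$
Summation over $g$ proves (i).

*Parts (ii) and (iv).* Average over the lattice shift, use the stationarity of the increments of $W_u$, and substitute $y=Vg+u\mu$. With $\Psi(h)=h^\top Vh/2+\lambda a\kappa_u(h)$, this gives
$$Ee^{aD_\eta}=\frac{1}{\eta^{k-1}\det V}\int\Pr\{W_0(h)\le y^\top h+\Psi(h)\text{ for all }h\in\eta\mathbb Z^{k-1}\}\,dy.\tag{20}$$
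The integral is nondecreasing in $\Psi$. This proves monotonicity in $a$, and also $I(a,u)\le I(a,0)$ because $\kappa_u\le\kappa_0$.

The constraints in (20) are linear in $(W_0,y,a)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the probability is log-concave in $(y,a)$, first for finitely many constraints and then in the decreasing limit. Integrating over $y$ and letting $\eta\to0$ proves (ii).

At $a=0$ the left side of (20) equals one, for any positive definite matrix in place of $V$. Hence the integral equals $\eta^{k-1}\det V'$ whenever $\Psi(h)=h^\top V'h/2$ with $V'$ positive definite. The inequality $(x-u)_+\le x^2/(4u)$ gives
$$\lambda a\kappa_{va}(h)\le\lambda h^\top\Sigma h/(4v).$$
Taking $V'=V+\lambda\Sigma/(2v)$ proves (iv).

*Part (iii).* For $u=0$, $D$ is almost surely continuous at $a=0$. The moment bounds then give $a^{-1}\log I(a,0)\to\omega$ as $a\downarrow0$. By concavity, $I(a,0)\le e^{a\omega}$.

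It remains to show $I(a,u)>1$. By (ii), it suffices to do so for large $a$. Choose $K$ such that $\kappa_u(h)\ge1$ for $\|h\|\ge K$. Let $z_0\ne0$ lie in the support of the measure with density $\bar f=\lambda^2f_0(0,\cdot)+\gamma f_1(0,\cdot)$. Choose $g_1$ outside the slab $\{h:|h^\top z_0|\le K\|z_0\|\}$. Up to a constant, the covariance of $W_u(h)$ with $W_u(g_1)+W_u(-g_1)$ is
$$-\int(|g_1^\top z|-|h^\top z|)_+\bar f(z)\,dz .$$
This continuous function vanishes at $\pm g_1$ and is negative on the slab. A shift by a large multiple of the covariance gives an equivalent Gaussian law. Hence, with positive probability, the supremum of $Z_u$ over the slab is below $\min Z_u(\pm g_1)$.

On that event, for small $\eta$, the lattice maximizer on each side of the slab dominates its own side and the slab. Both maximizers are peaks once $\lambda a>1+\sup Z_u-\min Z_u(\pm g_1)$. There is always at least one peak, so (i) and Fatou's lemma give $I(a,u)>1$ for large $a$. ∎

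### Proof of Theorem 3

The ball $\|g\|\le K_0\zeta$ is covered by $C(\zeta/\ell)^{k-1}\le C(1+A)^{k-1}$ balls of radius $\ell$. By (14), each contributes at most $C\pi_m$ to the violation probability. Together with Lemma 5, this proves the upper bound.

For bounded $A$, the lower bound follows along subsequences from Theorem 1 and $I\ge1$. For large $A$, apply Lemma 6 with $J=1$ and $\eta=1/2$. Let $\|g_0\|\le c_0\epsilon$ and
$$m+K/\epsilon\le j\le m+2K/\epsilon,\tag{21}$$
where $K$ is large relative to $L$ and $2K\epsilon_0\le1$. Then $K\epsilon\ell\le(j-m)/n\le\ell$, so the lemma applies. On its event, for $0\le x\le\ell$,
$$\hat P_0\{H(\hat g,\rho-x)\}\ge j/n-2x-CL\epsilon\ell .$$
Taking $x=(K-CL)\epsilon\ell/2$ shows that
$$\hat p(\hat g)<\rho-(K-CL)\epsilon\ell/2<\rho .\tag{22}$$

By (12), the range (21) has probability at least $c\pi_m$. Therefore
$$\Pr\{N(\hat g)\ge m,\ \|\hat g-g_0\|\le L\ell\}\ge c\pi_m .$$
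These events are disjoint as $g_0$ ranges over a $3L\ell$-separated subset of $\{\|g\|\le c_0\epsilon\}$. Such a subset can be chosen with at least $c(\epsilon/\ell)^{k-1}=cA^{k-1}$ points. ∎

### Proof of Theorem 4

Here $\rho'=\rho$. Put
$$p^*=\rho^2/(\rho+\epsilon),\qquad t_n=\epsilon A^{-3/10},\qquad \ell'=\max(\epsilon A^{-6/5},1/n).$$
Then $\rho-p^*\sim\epsilon$, $nt_n^3=A^{1/10}$ and $\ell'\le\ell=o(t_n)$. Let $g^*$ be the local maximizer of $\phi(\cdot,p^*)$, so that $\|g^*\|\le C\epsilon$. Let $\mathcal N$ be the closed ball of radius $t_n$ around $g^*$.

*Step 1: an exactly binomial count.* Define
$$S^*=\bigcup_{g\in\mathcal N}H(g,\rho-\epsilon/2).$$
By (6), $P_0\{S^*\setminus H(g,p)\}\le C\ell'$ when $\|g-g^*\|\le2t_n$ and $\rho-\epsilon/4\le p\le\rho$; the proof of (6) applies unchanged with $p$ in place of $\rho$. So for each $g\in\mathcal N$ there is $p_g\in[\rho-C\ell',\rho]$ such that $\tilde H(g)=S^*\cup H(g,p_g)$ has $P_0$-mass $\rho$. Let $\tilde N(g)$ be its class 0 count.

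Let $\mathcal F$ record the class 1 sample and the class 0 observations that fall in $S^*$. The event
$$\mathcal H=\{\hat p(g)<\rho-\epsilon/2\text{ for all }g\in\mathcal N\}$$
is determined by $\mathcal F$. On $\mathcal H$, so is the restriction of $\hat\phi$ to $\mathcal N$. Define $\tilde g$ on $\mathcal H$ by applying the tie-breaking rule to the maximizers over $\mathcal N$, and put $\tilde g=g^*$ otherwise.

Given $\mathcal F$, each remaining class 0 observation falls in $\tilde H(\tilde g)$ independently, with probability $\{\rho-P_0(S^*)\}/\{1-P_0(S^*)\}$. This does not depend on $\tilde g$. Hence
$$\tilde N(\tilde g)\sim\mathrm{Bin}(n,\rho).\tag{23}$$

*Step 2: properties of cells.* By Lemma 5, violations with $\|\hat g\|>K\epsilon$ have probability $o(\pi_m)$ for a large constant $K$. Take $K$ so large that the ball $\|g\|\le K\epsilon$ contains $\mathcal N$. Cover it by $O(A^{6(k-1)/5})$ balls of radius $\ell'$, called cells. To each cell attach the sets $H(g,\rho)$ for $g$ in the cell, and also $\tilde H(g)$ when $g\in\mathcal N$. If $g_0$ is the center, this family has width $C\ell'$ around $H_0$.

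Fix $\eta>0$, and let $\eta_0$ and $\alpha$ be small constants chosen below. Consider the following properties of a cell.

(a) If $\|g_0-g^*\|\ge\eta_0t_n$, then $\hat\phi<\hat\phi(g')$ throughout the cell, where $g'=g_0+\alpha(g^*-g_0)$.

(b) If $\|g_0-g^*\|<\eta_0t_n$, then $\mathcal H$ holds and all maximizers of $\hat\phi$ lie in $\mathcal N$.

(c) Every attached set has a count within $\eta/\epsilon$ of $N(g_0)$.

We claim that, for $|j-m|\le A^{1/10}/\epsilon$, these fail with $\Pr_{g_0,j}$-probability $o(A^{-M})$ for every $M$, uniformly over the cells.

For (c), the conditional means differ from $j$ by $O(n\epsilon\ell')=o(1/\epsilon)$. By (7), the failure probability is at most $C\exp\{-c_\eta\min(A^{1/5},1/\epsilon)\}$. This suffices because $A\le n$ and $\epsilon\log n\to0$.

For (a) and (b), take $p_1=p^*$ and note that $P^*\{H(g_0,p^*)\}=\rho+o(t_n)$. Fix a small $\eta_1>0$. Except with probability $C\exp(-cA^{1/10})$, inequality (8) holds together with
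$$|\hat P_0\{H(g_0,p^*)\}-\rho|\le\eta_1\eta_0t_n,\qquad \Omega(t)\le\eta_1t^2\quad(\eta_0t_n\le t\le t_1).$$
Lemma 3 then gives $|q-p^*|\le10\eta_1\eta_0t_n$.

In case (a), put $t=\|g_0-g^*\|\le C\epsilon$. Strong concavity and (6) give
$$\phi(g',q)-\phi(g_0,q)\ge(c\alpha-C\eta_1)t^2,\qquad e\chi(g',q)\le C\alpha^4t^2 .$$
By (11), $\hat\phi(g')-\hat\phi(g_0)\ge(c\alpha-C\alpha^4-C\eta_1)t^2$, whereas $\hat\phi-\hat\phi(g_0)\le C\eta_1t^2$ on the cell. Choosing $\alpha$ small, and then $\eta_1$ small, proves (a).

In case (b), Lemma 3 gives $\hat p(g)\le p^*+20t_n<\rho-\epsilon/2$ on $\mathcal N$. Since $e\chi\ge0$, equation (11) gives
$$\hat\phi(g)-\hat\phi(g_0)\le(C\eta_0+C\eta_1-c)\|g-g_0\|^2<0\qquad(t_n/2\le\|g-g_0\|\le t_1)$$
for small $\eta_0$ and $\eta_1$. With (8), this proves (b) and the claim.

*Step 3: comparison.* Apply (14) with $y=A^{1/10}$ and sum over the cells. Outside an event of probability $o(\pi_m)$, properties (a)–(c) hold for every cell having an attached set with count at least $m$.

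Suppose $N(\hat g)\ge m$. By (a), a cell containing $\hat g$ must be in case (b), and so $\hat g=\tilde g$. Suppose instead $\tilde N(\tilde g)\ge m$. A cell containing $\tilde g$ is again in case (b). On $\mathcal H$ this follows from (a), since $g'\in\mathcal N$, and off $\mathcal H$ it follows from $\tilde g=g^*$. So again $\hat g=\tilde g$. By (c), outside an event of probability $o(\pi_m)$,
$$\{\tilde N(\tilde g)\ge m+2\eta/\epsilon\}\subset\{N(\hat g)\ge m\}\subset\{\tilde N(\tilde g)\ge m-2\eta/\epsilon\}.$$
By (23) and (12), $|R_{\rm kept}-1|\le C\eta+o(1)$. Let $\eta\to0$.

Finally, (2) follows from Theorem 1 and Proposition 2 by passing to subsequences along which $n^{1/3}\epsilon$ converges in $[0,\infty]$. ∎

### Proof of Corollary 5

Put $m'=m+\lceil xn^{1/3}\rceil$. Since $\theta_j$ increases,
$$\pi_{m'}/\pi_m\le\exp(-xn^{1/3}\theta_m),\qquad\theta_m\sim\epsilon/v .$$
The new margin is asymptotic to $\epsilon$. Pass to a subsequence with $n^{1/3}\epsilon/v\to a\in[0,\infty]$. If $a<\infty$, Theorem 1 and Proposition 2(iii) bound the limiting ratio by $e^{a\omega-ax}\le1$. If $a=\infty$, Theorems 3 and 4 bound the ratio by $CA^{k-1}\exp(-cA^{1/3})\to0$. Here we used $x\ge\omega>0$, which follows from Proposition 2(iii). ∎

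### Proof of Theorem 6

In this proof, $\hat p$ always refers to the threshold level $\rho+\epsilon$. Superscripts $\pm$ label the two halves of a split. The split contributes $T^++T^-$ to the sum of threshold differences, where
$$T^\pm=\nu(\hat g^\pm)\big[\tau\{\hat g^\pm,\hat p^\mp(\hat g^\pm)\}-\tau\{\hat g^\pm,\hat p^\pm(\hat g^\pm)\}\big].\tag{24}$$
The positive, locally Lipschitz factor $\nu$ converts to the normalization $\|b\|_1=1$. Given its own count in $H_0$, each half has a conditional law of the form studied above.

*Part (i).* Take $g_0$ and $j$ as in (21). Because $\epsilon\le n^{-1/4}$, we have $\ell\ge n^{-1/2}$. The count of a half in $H_0$ is hypergeometric. For large $J$, all $2r$ half-sample proportions are therefore within $J\ell$ of $\rho+\epsilon$ with probability at least $3/4$.

Apply Lemma 6 to the full sample and to each half, with $\eta=1/(8r+4)$ and $A_0$ large. With probability at least $1/2$, all its conclusions hold, with constants that do not depend on $K$. By (15) and (24),
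$$T^\pm=\nu(g_0)\,\partial_p\tau(g_0,\rho)\{\hat p^\mp(g_0)-\hat p^\pm(g_0)\}+O(\ell^2+\epsilon\ell).$$
The leading terms cancel in $T^++T^-$, and $\ell\le\epsilon$. So the correction changes the class 0 accuracy by at most $C'\epsilon\ell$, where $C'$ does not depend on $K$. For large $K$, inequality (22) shows that the corrected classifier still violates the constraint. Summing over separated $g_0$, as in the proof of Theorem 3, proves (i).

*Part (ii).* Put $u=va$, and work under $\Pr_{0,j}$ with $(m-j)/n^{1/3}\to x$. The splits divide each of the three samples into $2^r$ blocks with asymptotic proportions $2^{-r}$. Given their sizes, the blocks are independent, and the argument for (16) applies to each. The half-sample processes of split $i$ therefore converge, jointly with (16), to $X_d\pm Y_{d,i}$. Here the $Y_{d,i}$ are independent copies of $X_d$.

Let $W_{u,i}$ be formed from $(Y_{0,i},Y_{1,i})$ as $W_u$ is from $(X_0,X_1)$. Each half has $e^\pm=\epsilon+O_p(n^{-1/2})$. As in (17), its rescaled combination converges to
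$$U_i^\pm=\arg\max\{Z_u\pm W_{u,i}-\lambda a\kappa_u\}.\tag{25}$$

Apply (9) to each half at level $\rho+\epsilon$, and substitute in (24). The terms $\hat p^\mp(0)-\hat p^\pm(0)=O_p(n^{-1/2})$ cancel up to $O_p(n^{-5/6})$. Hence $n^{2/3}$ times the change in class 0 accuracy converges to
$$B=\frac{2^{-2/3}}{r}\sum_{i=1}^r\{Y_{0,i}(U_i^+,0)-Y_{0,i}(U_i^-,0)\}.$$
By asymptotic equicontinuity of (16), $\hat p(\hat g)-\rho=\{m-N(\hat g)\}/n+o_p(n^{-2/3})$. The corrected accuracy minus $\rho$, multiplied by $n^{2/3}$, thus converges to $x-D+B$. By Fatou's lemma, for every $c>0$,
$$\liminf R^{\rm c}_{\rm kept}\ge\int ae^{ax}\Pr(D-B>x)\,dx=Ee^{a(D-B)}\ge e^{ac}E(e^{aD};\ B<-c).\tag{26}$$

Let $B_g$ be $B$ with $\kappa_u(\cdot-g)$ in place of $\kappa_u$ in (25). Let $g_\eta$ maximize $Z_u$ over $\mathcal L_\eta$; it is always a peak. The change of measure in (19) does not affect the $Y_{d,i}$, so
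$$E(e^{aD_\eta};\ B<-c)=E\sum_{\text{peaks }g}1(B_g<-c)\ge\Pr(B_{g_\eta}<-c).\tag{27}$$

We bound the last probability as $a\to\infty$, uniformly in $\eta\le1$. By translating $h$ and using stationarity of increments, we may assume $\mu=0$. The joint law of $Z_u$ and the $W_{u,i}$ then does not depend on $u$, and $g_\eta$ is tight. Moreover,
$$0\le a\kappa_{va}(h)\le C\|h\|^4/a^2 .$$
So the maximizers defining $B_{g_\eta}$ differ by $o_p(1)$ from those of $Z_u\pm W_{u,i}$. Also,
$$\operatorname{cov}\{Y_{0,i}(h,0),\,Y_{0,i}(h',u)-Y_{0,i}(0,u)\}=\kappa_u(h')+\kappa_u(-h)-\kappa_u(h'-h)\to0 .$$
Thus the processes $Y_{0,i}(\cdot,0)$ are asymptotically independent of these maximizers.

It follows that $B_{g_\eta}$ converges in law to a mixture of centered normal distributions, with variance proportional to $\sum_i\kappa_0(U_i^+-U_i^-)$. In this limit, $U_1^+$ and $U_1^-$ are independent and identically distributed. They are not constant, because the increments of their objectives are nondegenerate Gaussian variables. The variance is therefore positive with positive probability.

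Hence there is $c>0$ such that (27) is at least $c$ for all large $a$ and all $\eta\le1$. Letting $\eta\to0$ and using (26) proves (ii). ∎
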